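\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\AEk}[1]{\ensuremath{\mathrm{AE}_{#1}}}

\begin{document}

\begin{center}
{\Large \textbf{Quadratic Lower Bounds for $L_0$ Isotonic Regression}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent \textbf{Abstract:~}
On a dag with $n$ vertices and $m$ edges, $L_p$ isotonic regression takes almost linear time for $p \geq 1$, but the best algorithms for $L_0$ (Hamming distance) are quadratic even when the dag is sparse.
We give matching conditional lower bounds.
Computing the distance to monotonicity on dags of bounded degree requires $n^{2-o(1)}$ time, unless Boolean formulas with a $\forall\exists$ prefix can be evaluated exponentially faster than by exhaustive search.
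With $\ell$ labels the bound is $(n\ell)^{1-o(1)}$, which is also tight.
The Hitting Set hypothesis gives exponent $4/3$, and the Orthogonal Vectors hypothesis gives $9/8$, so either one excludes almost linear time.
Orthogonal Vectors also implies that choosing among the optimal relabelings by $L_p$ error, $p<\infty$, or by the strong $L_0$ criterion, requires $m^{2-o(1)}$ time, even when a violator dag of linear size is supplied.

\bigskip

\section{Introduction} \label{sec:intro}

Suppose that every document in an archive has a sensitivity rating, and that a document should be rated at least as highly as any document it draws on.
Ratings assigned by hand will break this rule here and there, and one would like to restore it by re-rating as few documents as possible.
This is $L_0$ isotonic regression, or monotonic relabeling.
Each document draws directly on only a few others, so the order is described by a sparse graph, although the number of indirect dependencies can be quadratic.
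We ask whether an algorithm can avoid paying for the indirect ones.

Formally, let $G=(V,E)$ be a dag with $n$ vertices, none isolated, and $m$ edges, and write $u \prec v$ if there is a path from $u$ to $v \neq u$.
A \textit{label function} $f$ maps $V$ to a set of $\ell$ real labels.
A function $g$ is \textit{isotonic} if $u \prec v$ implies $g(u) \leq g(v)$.
The \textit{distance to monotonicity} $\Delta_0(f)$ is the least number of vertices at which an isotonic function differs from $f$, and an isotonic function attaining it is an \textit{$L_0$ isotonic regression}.
There are usually many of these, and Stout~\cite{Stout} studied how to choose among them.
In his terminology an $L_{0,p}$ regression is one with the least $L_p$ error, and a \textit{strong} $L_0$ regression is a label-valued one whose errors $|f(v)-g(v)|$, sorted in increasing order, come lexically first.

For polynomially bounded data, $L_p$ isotonic regression with $p \geq 1$ can be solved to high accuracy in $m^{1+o(1)}$ time~\cite{CKLPPS}.
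For $L_0$ this speed has been reached on special orders, such as linear and fixed-dimensional ones~\cite{Stout}.
On a general dag with $m=O(n)$ the best time is $n^{2+o(1)}$.
Using hypotheses stated in Section~\ref{sec:background}, we prove the following.
\begin{enumerate}
\item Under the $\forall\exists$ hypothesis, computing $\Delta_0(f)$ on dags of bounded degree requires $n^{2-o(1)}$ time.
Under the Hitting Set and Orthogonal Vectors hypotheses it requires $n^{4/3-o(1)}$ and $n^{9/8-o(1)}$ time, respectively (Section~\ref{sec:distance}).

\item The tight bound extends to every polynomial number of labels, and to approximation.
Short certificates for $\Delta_0(f)$ explain why it uses a hypothesis with alternating quantifiers (Section~\ref{sec:labels}).

\item Under Orthogonal Vectors alone, $L_{0,p}$ regression for $1 \leq p<\infty$ and strong $L_0$ regression require $m^{2-o(1)}$ time, on instances where an ordinary $L_0$ regression takes almost linear time (Section~\ref{sec:secondary}).
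\end{enumerate}
We know of no published lower bound of the form $m^{1+c}$, conditional or not, for any of these problems.

Algorithms run on a word RAM and may be randomized with bounded error.
All of our constructions are deterministic.

\section{Background} \label{sec:background}

Vertices $u \prec v$ with $f(u)>f(v)$ are a \textit{violating pair}, and a set containing no such pair is \textit{$f$-isotonic}.
The restriction of $f$ to an $f$-isotonic set extends to an isotonic function, so the largest such set has size $n-\Delta_0(f)$.
Violating pairs form a partial order, and a dag representing it, possibly with extra vertices, is a \textit{violator dag}.
The standard algorithm builds a violator dag and finds a maximum antichain by a flow computation~\cite{Feelders,Rademaker12,Stout}.
The flow now takes almost linear time in the size of the violator dag.
The remaining cost is in building it, for which $O(nm)$ time or a matrix product is used.

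When there are few labels one can instead use a copy of $G$ for each label.
This is a standard use of Picard's reduction~\cite{Picard}, and a similar expansion by labels appears in~\cite{Rademaker09}.
We record it because our lower bounds match it.

\begin{proposition} \label{prop:upper}
Given a polynomially bounded integer cost for each vertex and each of $\ell$ labels, a label-valued isotonic function of least total cost can be found in $(m\ell)^{1+o(1)}$ time.
\end{proposition}
\textit{Proof:}~
Let the labels be $\lambda_1<\dots<\lambda_\ell$.
For $i \geq 2$ let a node $(v,i)$ stand for the statement $g(v) \geq \lambda_i$, with weight equal to the cost of $\lambda_i$ at $v$ minus that of $\lambda_{i-1}$.
Isotonic functions correspond to the sets closed under $(v,i) \Rightarrow (v,i-1)$ and, for each edge $(u,v)$, $(u,i) \Rightarrow (v,i)$.
A closed set of least weight is found by one minimum cut~\cite{Picard} in a graph of size $O(m\ell)$, which takes almost linear time~\cite{CKLPPS}.
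~$\Box$
\medskip

This covers $L_0$.
It also covers $L_{0,1}$ with polynomially bounded integer labels, since that problem has a label-valued optimum~\cite{Stout}.

We now state the hypotheses.
The first two concern lists $A,B$ of $N$ vectors in $\{0,1\}^d$.
Each asserts that for no $\delta>0$ can its problem be solved in $N^{2-\delta}d^{O(1)}$ time.
\begin{itemize}
\item \textit{Orthogonal Vectors (OV)}~\cite{Williams,GIKW}: is some $a \in A$ orthogonal to some $b \in B$?
\item \textit{Hitting Set (HS)}~\cite{AVW,GIKW}: is every $a \in A$ orthogonal to some $b \in B$?
\end{itemize}
For the third, recall that a branching program is a dag with a start node, in which every node other than the accepting and rejecting sinks tests an input bit and has an outgoing edge for each of its two values.
The input to the problem \AEk{k} consists of lists $A_1,\dots,A_k,B_1,\dots,B_k$, each of $N$ vectors in $\{0,1\}^d$, and a branching program $P$ on $2kd$ bits.
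The question is whether
$$
\forall a_1 \in A_1 \cdots \forall a_k \in A_k ~~ \exists b_1 \in B_1 \cdots \exists b_k \in B_k: ~ P \mbox{ accepts } (a_1,\dots,a_k,b_1,\dots,b_k).
$$
Let $S$ be $d$ plus the number of nodes of $P$.
Exhaustive search takes $O(N^{2k}S)$ time.
\begin{itemize}
\item \textit{$\forall\exists$ hypothesis}: there is no $\delta>0$ such that, for all large $k$, \AEk{k} can be solved in $N^{(2-\delta)k}S^{O(1)}$ time. The exponent of $S$ may depend on $k$.
\end{itemize}

This is a common weakening of two more familiar assumptions.
One is that exhaustive search is optimal when $P$ merely tests orthogonality.
That is the extension of HS to more quantifiers, in the manner of Bringmann and Chaudhury~\cite{BC}.
The other is that $\forall x \exists y\, \varphi(x,y)$, where $x,y \in \{0,1\}^\nu$ and $\varphi$ is any formula over $\wedge,\vee,\neg$, cannot be decided in $2^{(2-\delta)\nu}|\varphi|^{O(1)}$ time.
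To express this as \AEk{k}, split each of $x$ and $y$ into $k$ blocks, list all assignments to each block, and use a branching program with one test per leaf of $\varphi$.

Some care is needed in choosing assumptions, since 3SUM, APSP, ETH and fixed-width SETH were all refuted in 2026 (see~\cite{AlmanVW,ETHdead}).
The fixed-width $\forall\exists$ assumption of~\cite{ABHS} falls with ETH.
These refutations do not extend to CNF formulas of unrestricted width~\cite{Kundu} or to OV in the form above~\cite{LampisLu}, and to our knowledge all three of our hypotheses remain open.

The closest earlier lower bounds concern reachability in sparse graphs.
Counting the vertices reachable from each vertex is quadratically hard~\cite{Borassi}, by a three-layer encoding of orthogonality that we reuse in Section~\ref{sec:secondary}.
This shows that the transitive closure is expensive, but not that $\Delta_0(f)$ needs it.
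Reductions to cycle detection~\cite{LVW,LincolnVyas} in effect ask whether \textit{some} given pair of vertices is connected, whereas we need to ask whether \textit{all} are.
For the distance to monotonicity of Boolean functions, Azarmehr et al.~\cite{Azarmehr} relate the number of streaming passes to that needed for reachability of a single pair.

We borrow two further ideas.
Using strict convexity to force paths to be straight goes back to Behrend~\cite{Behrend}.
It has been applied to cycles~\cite{Alon,VranaChristandl}, and, with the coordinates changed in turn, to shortcut sets~\cite{Hesse,LVWX}; see also the conditional bounds for reachability diameter in~\cite{TiernoYang}.
Recovering a table entry from the values of a polynomial along a line is due to Beaver and Feigenbaum~\cite{BF}, and Cook and Mertz~\cite{CookMertz} used it to save space.

\section{Distance to Monotonicity} \label{sec:distance}

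We will prove

\begin{theorem} \label{thm:main}
Suppose that, on dags with all in- and out-degrees at most 3, one can decide whether $\Delta_0(f)=n/2$ or $\Delta_0(f)<n/2$ in $O(n^\theta)$ time.
\begin{itemize}
\item[a)] If $\theta<2$ then the $\forall\exists$ hypothesis is false.
\item[b)] If $\theta<4/3$ then HS is false. In fact, \AEk{1} can be solved in $N^{2-\delta}S^{O(1)}$ time for some $\delta>0$.
\item[c)] If $\theta<9/8$ then OV is false.
\end{itemize}
\end{theorem}

\noindent
We may assume $\theta \geq 1$.
All three parts go through one intermediate problem: given a dag $H$ and pairs $(s_i,t_i)$ of its vertices, decide whether every pair is \textit{connected}, meaning that there is a path from $s_i$ to $t_i$.
The \textit{size} of a dag is its number of vertices plus its number of edges.

\subsection{From Pairs to Labels}

Labels cannot stop $s_j$ from conflicting with the wrong target $t_i$.
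They can, however, make the pattern of conflicts triangular, and a triangular pattern has a perfect matching only if its whole diagonal is present.

\begin{lemma} \label{lem:pairs}
Given a dag $H$ of size $M$, pairs $(s_i,t_i)$ for $1 \leq i \leq K$, and an integer $w \geq 1$, in $O(M+Kw)$ time one can construct a dag $G$ with in- and out-degrees at most 3 and a function $f:V \to \{0,\dots,K+1\}$ such that $\Delta_0(f)=n/2$ if every pair is connected, and $\Delta_0(f) \leq n/2-w$ otherwise.
\end{lemma}
\textit{Proof:}~
For each $i$ add a set $P_i$ of $w$ new vertices, each with an edge to $s_i$, and a set $Q_i$ of $w$ new vertices, each with an edge from $t_i$.
Route the incoming edges of each vertex of $H$ through a binary tree, and do the same with its outgoing edges.
This preserves reachability and makes all in- and out-degrees at most 2.
Call the vertices of $H$ and of the trees \textit{inner}.
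For every inner vertex $v$ add a new vertex $v'$ and the edge $(v,v')$.
Let $f$ be $i$ on $P_i$, $i-1$ on $Q_i$, $K+1$ on inner vertices, and $K$ on primed vertices.

The primed vertices and the sets $Q_i$ are sinks and make up half of $V$, so $\Delta_0(f) \leq n/2$.
If every pair is connected then $V$ splits into $n/2$ violating pairs, namely the pairs $(v,v')$ and a matching of each $P_i$ with $Q_i$.
Hence $\Delta_0(f)=n/2$.

Suppose instead that $(s_i,t_i)$ is not connected, and let $C$ consist of the primed vertices together with $P_1,\dots,P_i$ and $Q_i,\dots,Q_K$.
A violating pair in $C$ must start in some $P_j$, $j \leq i$, because the other members of $C$ are sinks.
It cannot end at a primed vertex, whose label is $K$, so it ends in some $Q_k$ with $k \geq i$ and $j>k-1$.
This forces $j=k=i$, but there is no path from $P_i$ to $Q_i$.
Thus $C$ is $f$-isotonic, and $|C|=n/2+w$.
~$\Box$

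\subsection{Paths That Follow a Segment}

Fix a constant $h$, and let $X=\{0,\dots,r-1\}^h$ with $r \geq 2$.
We want a dag with a pair $(s_x,t_x)$ for each $x \in X$, connected iff some $y \in X$ passes a test together with $x$.
The dag must be much smaller than $|X|^2$, so a vertex cannot record both $x$ and $y$.
It will record one point of the segment between them.
A path guesses $x$ and $y$ anew each time it needs them, and we show that it can reach $t_x$ only if all of its guesses agree.

Let $0=\tau_0<\tau_1<\dots<\tau_T=1$ be fractions with denominators $q_j \leq Q$, and let $Z_j$ be the set of multiples of $1/q_j$ in $[0,r-1]$.
Then $|Z_j| \leq Qr$.
A \textit{scanner} has a set $\Sigma$ of states, an initial state $\sigma_0$, and a set of accepting states.
On input $(x,y) \in X^2$ it runs for rounds $j=0,\dots,T$.
In round $j$ it is first shown the point
$$
x+\tau_j(y-x) \in Z_j^h,
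$$
and then the pairs $(x_c,y_c)$ for $c=1,\dots,h$, one at a time.
After each item it moves to a state determined by its current state, the item, and the item's place in this schedule.
Transitions are defined for all states and items.
The scanner accepts if its final state is accepting.

\begin{lemma} \label{lem:segment}
Given a scanner whose transitions take constant time to compute, in $O(T|\Sigma|Q^h r^{h+6})$ time one can construct a dag with pairs $(s_x,t_x)$, $x \in X$, such that $(s_x,t_x)$ is connected iff the scanner accepts $(x,y)$ for some $y \in X$.
\end{lemma}
\textit{Proof:}~
Put $\tau_{T+1}=0$ and $Z_{T+1}=Z_0$.
Below, $\sigma$ ranges over $\Sigma$, and $\rho$ and $\mu$ range over $\{0,\dots,hr^2\}$.
Besides the $s_x$ and $t_x$ there are \textit{round vertices} $(j,z,\sigma,\rho)$, with $0 \leq j \leq T+1$ and $z \in Z_j^h$, and \textit{step vertices} $(j,c,z,\sigma,\rho,\mu)$, with $0 \leq j \leq T$, $0 \leq c \leq h$ and $z \in Z_{j+1}^c \times Z_j^{h-c}$.
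The edges are:
\begin{enumerate}
\item $s_x \to (0,x,\sigma_0,\rho)$, and, for accepting $\sigma$, $(T+1,x,\sigma,\rho) \to t_x$.

\item $(j,z,\sigma,\rho) \to (j,0,z,\sigma',\rho,0)$, where $\sigma'$ follows $\sigma$ when the point $z$ is shown in round $j \leq T$.

\item $(j,c-1,z,\sigma,\rho,\mu) \to (j,c,z',\sigma',\rho,\mu+(\eta-\xi)^2)$, for all $\xi,\eta \in \{0,\dots,r-1\}$ such that $z_c=\xi+\tau_j(\eta-\xi)$ and $\mu+(\eta-\xi)^2 \leq \rho$.
Here $z'$ is $z$ with coordinate $c$ replaced by $\xi+\tau_{j+1}(\eta-\xi)$, and $\sigma'$ follows $\sigma$ when $(\xi,\eta)$ is shown as pair $c$ of round $j$.

\item $(j,h,z,\sigma,\rho,\rho) \to (j+1,z,\sigma,\rho)$.
\end{enumerate}
The graph is acyclic.
It has $O(T|\Sigma|(Qr)^h r^4)$ vertices, and the edges leaving any one of them can be listed in $O(r^2)$ time.

If the scanner accepts $(x,y)$, choose $\rho=\|y-x\|_2^2$, and take $(\xi,\eta)=(x_c,y_c)$ at step $c$ of every round.
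Round vertex $j$ then holds the point $x+\tau_j(y-x)$, which is $x$ when $j=T+1$, so the path reaches $t_x$.

Conversely, take any path from $s_x$ to $t_x$.
The value $\rho$ is constant along it.
Let $z^{(j)}$ be the point at its round vertex $j$, so that $z^{(0)}=z^{(T+1)}=x$.
For each edge of type 3 on the path pick a pair $(\xi,\eta)$ that generated it.
The pairs of round $j$ form two vectors $x^{(j)},y^{(j)} \in X$, and with $v^{(j)}=y^{(j)}-x^{(j)}$ we have
\begin{equation} \label{eq:round}
z^{(j)}=x^{(j)}+\tau_j v^{(j)}, \qquad
z^{(j+1)}-z^{(j)}=(\tau_{j+1}-\tau_j)\,v^{(j)}, \qquad
\|v^{(j)}\|_2^2=\rho .
\end{equation}
Let $v=v^{(T)}$, and let $\lambda_j=\tau_{j+1}-\tau_j$ for $j<T$.
The $\lambda_j$ are positive and sum to 1, while $\tau_{T+1}-\tau_T=-1$.
Summing the middle equation over all rounds gives $\sum_{j<T}\lambda_j v^{(j)}=v$.
Therefore
$$
\sum_{j<T}\lambda_j\,\|v^{(j)}-v\|_2^2 ~=~ \rho-2\langle v,v\rangle+\rho ~=~ 0,
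$$
and every $v^{(j)}$ equals $v$.
By (\ref{eq:round}), $z^{(j)}=x+\tau_j v$, and hence $x^{(j)}=x$ and $y^{(j)}=x+v$ in every round.
In particular $y=x+v$ is in $X$.
The states along the path are those of the scanner on input $(x,y)$, and the last is accepting.
~$\Box$

\subsection{Exponent 2}

\noindent \textit{Proof of a):}~
Let $\theta=2-\epsilon$.
Given an instance of \AEk{k}, take $h=k$, $r=N$, $T=Q=S$ and $\tau_j=j/S$.
Coordinate $x_c$ selects a vector from $A_c$, and $y_c$ selects one from $B_c$.

The states of the scanner are the nodes of $P$, and it ignores the points it is shown.
When it is shown $(x_c,y_c)$ and its node tests a bit of the vector from $A_c$ or from $B_c$, it looks up that bit and follows the corresponding edge.
Otherwise it stays where it is.
Until it reaches a sink it follows at least one edge per round, so it finishes the computation of $P$.

Lemma~\ref{lem:segment} gives a dag of size $O(S^{k+2}N^{k+6})$ with $N^k$ pairs, all of which are connected iff the instance is true.
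Apply Lemma~\ref{lem:pairs} with $w=1$, and run the assumed algorithm.
The total time is $N^{(k+6)(2-\epsilon)}S^{O(k)}$, and $(k+6)(2-\epsilon) \leq (2-\epsilon/2)k$ for all $k \geq 24/\epsilon$.

\subsection{Exponent 4/3}

With only two lists, the preceding construction is too large, since looking up a vector requires its whole index at once.
We spread each index over many coordinates and do the lookups at the points of the segment.
This takes many rounds, so we use all fractions of small denominator rather than equally spaced ones.
\medskip

\noindent \textit{Proof of b):}~
Let $\theta=4/3-\epsilon$, $h=\lceil 22/\epsilon \rceil$, $r=\lceil N^{1/h} \rceil$ and $D=hr$.
Repeating vectors if necessary, index the two lists of an instance of \AEk{1} as $a_x$ and $b_y$ for $x,y \in X$.

There are $\Theta(Q^2)$ distinct fractions in $[0,1]$ with denominator at most $Q$.
We can therefore choose $\tau_0,\dots,\tau_T$ with $T+1=SD$ and $Q=O(\sqrt{SD})$.
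Let $p=O(SD)$ be a prime exceeding both $Q^2$ and $r$.
The $\tau_j$ define elements of the field $\mathbb{F}_p$.
These are distinct, since the difference of two of the fractions has a nonzero numerator of absolute value at most $Q^2$.

For $1 \leq e \leq d$ let $F_e$ and $G_e$ be the polynomials over $\mathbb{F}_p$, of degree less than $r$ in each of $h$ variables, with $F_e(x)=a_x[e]$ and $G_e(y)=b_y[e]$ on $X$.
For fixed $x$ and $y$, their restrictions to the line $x+\tau(y-x)$ are polynomials in $\tau$ of degree less than $D$.
Divide the rounds into $S$ blocks of $D$ consecutive rounds.
Lagrange interpolation at $\tau=0$ and $\tau=1$ gives, for each block $I$,
$$
a_x[e]=\sum_{j \in I}\alpha_j\,F_e\big(x+\tau_j(y-x)\big), \qquad
b_y[e]=\sum_{j \in I}\beta_j\,G_e\big(x+\tau_j(y-x)\big),
$$
where the coefficients $\alpha_j,\beta_j \in \mathbb{F}_p$ do not depend on $x$, $y$ or $e$.

A state of the scanner is a node of $P$ together with a running sum in $\mathbb{F}_p$, and this scanner ignores the pairs it is shown.
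During a block it accumulates the sum for the bit tested by its node.
At the end of the block it follows the 0 edge if the sum is 0 and the 1 edge otherwise, and clears the sum.
Once at a sink it stays there.
After $S$ blocks it has evaluated $P$ on $(a_x,b_y)$.

To make transitions take constant time, tabulate the $\alpha_j$ and $\beta_j$, and the values of every $F_e$ and $G_e$ on every grid $Z_j^h$.
Interpolating one variable at a time, each of these $2d(T+1)$ grid tables takes $O(r(Qr)^h)$ field operations, which in total is within the bound of Lemma~\ref{lem:segment}.
Since $T=O(Sr)$, $|\Sigma|=O(S^2r)$ and $Q=O(\sqrt{Sr})$, the dag is built in time
$$
S^{O(h)}\,r^{3h/2+8} ~=~ S^{O(h)}\,N^{3/2+8/h}.
$$
Apply Lemma~\ref{lem:pairs} with $w=1$.
As $(4/3-\epsilon)(3/2+8/h) \leq 2-\epsilon$, the instance is decided in $N^{2-\epsilon}S^{O(h)}$ time.
HS is the case in which $P$ tests orthogonality, where $S=O(d)$.

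\subsection{Exponent 9/8}

To say that no two vectors are orthogonal is to make $N^2$ assertions, and we cannot afford a pair for each.
Instead each pair will have just one possible route, a long one, and every stretch of the route will check a different assertion.
\medskip

\noindent \textit{Proof of c):}~
Let $r=\lceil N^{1/9} \rceil$, $T=r^2$ and $\Gamma=(\mathbb{Z}_{r^3})^3 \times \mathbb{Z}_{3r^4}$.
For $c \in \{1,2,3\}$ and $0 \leq \xi<r$, let $\gamma_c(\xi) \in \Gamma$ have $\xi$ in coordinate $c$, $\xi^2$ in coordinate 4, and 0 elsewhere.
For $0 \leq j<T$ and $u \in \Gamma$ define
\begin{align*}
I(j,u,\xi) &= (\,j \bmod r,~ u_2,~ u_4 \bmod r^4,~ \xi\,),\\
J(j,u,\xi) &= (\,\lfloor j/r \rfloor,~ u_1,~ u_2 \bmod r,~ u_3,~ \xi\,).
\end{align*}
Each takes $r^9$ values.
Repeating vectors if necessary, index $A$ by the values of $I$ and $B$ by those of $J$.

The dag has vertices $(j,z)$ for $0 \leq j \leq T$ and $z \in \Gamma$, and vertices $(j,u,e)_1$ and $(j,u,e)_2$ for $0 \leq j<T$, $u \in \Gamma$ and $1 \leq e \leq d$.
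For all such $j,u,e$ and all $0 \leq \xi<r$ it has the edges
$$
\begin{array}{rcll}
(j,\,u-\gamma_1(\xi)) & \to & (j,u,e)_1 & \mbox{if } a_{I(j,u,\xi)}[e]=1, \smallskip\\
(j,u,e)_1 & \to & (j,\,u+\gamma_2(\xi),\,e)_2 & \mbox{always}, \smallskip\\
(j,u,e)_2 & \to & (j+1,\,u+\gamma_3(\xi)) & \mbox{if } b_{J(j,u,\xi)}[e]=1.
\end{array}
$$
Its size is $O(T|\Gamma|rd)=O(r^{16}d)$.

For $v \in \{0,\dots,r-1\}^3$ let $\gamma(v)=\gamma_1(v_1)+\gamma_2(v_2)+\gamma_3(v_3)$.
Call $(j,z,v)$, with $j<T$, a \textit{move}.
It is \textit{open} if one can go from $(j,z)$ to $(j+1,z+\gamma(v))$ along three edges with $\xi=v_1,v_2,v_3$.
Put $u=z+\gamma_1(v_1)$ and $u'=u+\gamma_2(v_2)$.
The move is open iff $a_{I(j,u,v_1)}$ and $b_{J(j,u',v_3)}$ have a 1 in a common position $e$.

Every pair of indices is tested by some move.
Indeed, $u'_1=u_1$ and $u'_3=u_3$, so a value of $I$ and a value of $J$ prescribe $j$, $v_1$, $v_3$, $u_1$, $u_2$, $u_3$, $u_4 \bmod r^4$ and $(u_2+v_2) \bmod r$.
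The last requirement is met by the choice of $v_2$, and the others are independent.
Thus all moves are open iff there is no orthogonal pair.

For every $z$ and $v$ form the pair of vertices $(0,z)$ and $(T,z+T\gamma(v))$.
There are $3r^{16}$ pairs.
A path joining such a pair consists of $T$ open moves, with vectors $v^{(j)}$ satisfying $\sum_j\gamma(v^{(j)})=T\gamma(v)$ in $\Gamma$.
Computed over the integers, both sides have their first three coordinates in $[0,r^3)$ and their fourth in $[0,3r^4)$.
Hence $\sum_j v^{(j)}=Tv$ and $\sum_j\|v^{(j)}\|_2^2=T\|v\|_2^2$ hold exactly, and so $\sum_j\|v^{(j)}-v\|_2^2=0$.
The pair is therefore connected iff all of the moves $(j,z+j\gamma(v),v)$, $0 \leq j<T$, are open.
Every move has this form for some pair, so all pairs are connected iff no two vectors are orthogonal.

By Lemma~\ref{lem:pairs} with $w=1$, OV can be decided in $O((N^{16/9}d)^\theta)$ time, and $16\theta/9<2$.
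\medskip

This completes the proof of Theorem~\ref{thm:main}. ~$\Box$

\section{Few Labels, Approximation, and Certificates} \label{sec:labels}

Restricting the number of labels gains no more than Proposition~\ref{prop:upper} already provides.
This remains true if an additive error of $n/\ell$ is tolerated.

\begin{corollary} \label{cor:labels}
Let $0<\epsilon \leq \gamma<1$.
Under the $\forall\exists$ hypothesis, no algorithm taking $O(n^{1+\gamma-\epsilon})$ time can estimate $\Delta_0(f)$ to within $n^{1-\gamma}$, even on dags of bounded degree with at most $n^\gamma$ labels.
\end{corollary}
\textit{Proof:}~
Suppose there were one.
Take a dag of size at most $M$ with at most $M$ pairs, and pad it to $M$ vertices.
There is a constant $C \geq 1$ such that, whenever $Kw \leq M$, Lemma~\ref{lem:pairs} produces an instance with $M \leq n \leq CM$.
Let $w=\lceil 3(CM)^{1-\gamma} \rceil$ and $K=\lfloor M/w \rfloor$, and divide the pairs into $O(M^{1-\gamma})$ batches of at most $K$.
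For large $M$ the instance for a batch has at most $K+2 \leq n^\gamma$ labels.
Since $w>2n^{1-\gamma}$, the estimate reveals whether all pairs in the batch are connected.
Repeating each call $O(\log M)$ times to reduce its error probability, we check all of the pairs in $O(M^{2-\epsilon}\log M)$ time.
Applied to the dag in the proof of Theorem~\ref{thm:main} a), this refutes the hypothesis.
~$\Box$
\medskip

One would prefer to obtain exponent 2 from OV.
The following shows what stands in the way.

\begin{proposition} \label{prop:certificate}
The value of $\Delta_0(f)$ has a certificate that can be checked deterministically in $O(m\sqrt{n}\log n)$ time.
\end{proposition}
\textit{Proof:}~
An optimal regression certifies the upper bound.
By Dilworth's theorem, $V$ can be partitioned into $n-\Delta_0(f)$ chains of the violating order.
An $f$-isotonic set meets each chain at most once, so the partition certifies the lower bound once we verify that consecutive members of a chain are a violating pair.
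There are fewer than $n$ such pairs, and their labels can be compared directly.

Fix a path in $G$ for each pair.
The certificate lists the paths having at most $\sqrt{n}$ vertices.
It also lists $O(\sqrt{n}\log n)$ vertices that meet all of the longer paths; a random sample shows that such a set exists.
A forward and a backward search from each of these vertices verify the remaining pairs.
~$\Box$
\medskip

Now apply the argument of Carmosino et al.~\cite{Carmosino}.
Suppose a deterministic reduction from OV proved an exponent above $3/2$ for $\Delta_0(f)$ on sparse dags.
Guessing and checking the answer to each of its calls would certify, in $N^{2-\delta}d^{O(1)}$ time, that two lists contain no orthogonal pair.
We know of no such certificates.
The $\forall\exists$ hypothesis avoids this obstacle, because either answer to \AEk{k} can be certified in $O(N^kS)$ time.

\section{Secondary Objectives} \label{sec:secondary}

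Theorem~\ref{thm:main} applies to every secondary objective, since any $L_0$ regression reveals $\Delta_0(f)$.
Most such objectives are also hard for a second reason, unrelated to finding the violating pairs.

The \textit{error list} of $g$ is the sorted list of the values $|f(v)-g(v)|$.
One list is \textit{below} another if it is no larger in any position.
An $L_0$ isotonic regression is \textit{undominated} if no $L_0$ isotonic regression has a different error list below its own.
Regression values may be arbitrary reals, or may be restricted to any set containing the values of $f$.
Every $L_{0,p}$ regression, $1 \leq p<\infty$, is undominated, and so is every strong $L_0$ regression.

\begin{theorem} \label{thm:secondary}
If an undominated $L_0$ isotonic regression can be found in $O(m^{2-\epsilon})$ time for some $\epsilon>0$, then OV is false.
This holds even if the labels are integers of absolute value $O(n)$ and $f$ strictly decreases along every edge, so that $G$ is its own violator dag.
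\end{theorem}
\textit{Proof:}~
Let the vectors be $a_1,\dots,a_N$ and $b_1,\dots,b_N$.
The dag has three parts.
\begin{enumerate}
\item For $1 \leq j \leq N$ there are vertices $p_j$ and $q_j$, labeled $j$ and $j-N$, and an edge $p_j \to q_j$.

\item The \textit{low} vertices are $c_e$, labeled $-N$, for $1 \leq e \leq d$, and $y_k$, labeled $-N-k$, for $1 \leq k \leq N$.
There is an edge $p_j \to c_e$ if $a_j[e]=1$, and an edge $c_e \to y_k$ if $b_k[e]=1$.
Each low vertex has two private predecessors, its \textit{guards}, labeled 0.

\item A \textit{high} vertex of type $(j,\alpha,\beta)$, where $0 \leq \beta<\alpha \leq \beta+N$, has label $j+\alpha$ and an edge to $p_j$.
It also has two private successors, its guards, labeled $j-N+\alpha-\beta$.
For each $j$ there is a high vertex $w_j$ of type $(j,N+j,j)$.
Whenever $a_j[e]=1$ there is a high vertex $w_{j,e}$ of type $(j,j,j^-)$, where $j^-$ is the largest $i<j$ with $a_i[e]=1$, or 0 if there is none.
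\end{enumerate}
The size is $O(Nd)$, the labels lie in $[-2N,3N]$, and $f$ strictly decreases along every edge.
The $f$-isotonic sets are therefore the antichains of $G$.

An antichain contains at most one of $p_j,q_j$.
From a low or high vertex and its guards it contains at most two vertices, and two only if they are the guards.
For $J \subseteq \{1,\dots,N\}$ let $C_J$ consist of all guards, the $p_j$ with $j \in J$, and the $q_j$ with $j \notin J$.
This is an antichain: a guard of a low vertex reaches only low vertices, $p_j$ reaches only $q_j$ and low vertices, and the other members are sinks.
Hence the $C_J$ are exactly the maximum $f$-isotonic sets.

Define $g_J$ as follows.
On guards it equals $f$.
On both $p_j$ and $q_j$ it is $j$ if $j \in J$, and $j-N$ otherwise.
On a high vertex attached to $p_j$ it is the smaller of $g_J(p_j)$ and the label of its guards.
On a low vertex $v$ it is the largest $j \in J$ with $p_j \prec v$, or 0 if there is none.
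Since $j-N \leq 0$, the function $g_J$ is isotonic, and all of its values are values of $f$.
At each vertex outside $C_J$ it takes the value nearest to $f$ that the values on $C_J$ permit.
Thus every $L_0$ isotonic regression has, at every vertex, at least the error of some one $g_J$.

It remains to compare the error lists of the $g_J$.
Guards have error 0, and the errors of $p_j,q_j$ are 0 and $N$ in some order.
For a low or high vertex, call its error minus $N$ its \textit{excess}.
The excess of $c_e$ is $g_J(c_e)$, and that of $y_k$ is $k+g_J(y_k)$.
A high vertex of type $(j,\alpha,\beta)$ has excess $\beta$ if $j \in J$ and $\alpha$ otherwise.
Call $J$ a \textit{prefix} if $J=\{1,\dots,i\}$ for some $i \geq 0$.
We consider these vertices in groups.

Fix $e$, let $j_1<\dots<j_s$ be the indices with $a_j[e]=1$, and put $j_0=0$.
The excess of $c_e$ is $j_\kappa$ for some $\kappa$.
The excess of $w_{j_t,e}$ is at least $j_{t-1}$ for $1 \leq t \leq \kappa$, with equality if $J$ is a prefix, and it is $j_t$ for $t>\kappa$.
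So the list $(j_0,\dots,j_s)$ is below the sorted excesses of this group, and equals them when $J$ is a prefix.

The last group consists of the $w_j$ and the $y_k$.
Let $i$ be the largest element of $J$, or 0 if $J$ is empty.
The excess of $w_j$ is at least $j$ for $j \leq i$, with equality if $J$ is a prefix, and it is $N+j$ for $j>i$.
The excess of $y_k$ is $i+k$, unless $i \geq 1$ and $a_i$ is orthogonal to $b_k$, in which case it is smaller.
For every $i$, the numbers
$$
1,\dots,i, \qquad i+1,\dots,i+N, \qquad N+i+1,\dots,2N
$$
form the same list $(1,\dots,2N)$.

Let $E_0$ be the error list of $g_\emptyset$, which is easily computed.
If there is no orthogonal pair, the two preceding paragraphs show that $E_0$ is below the error list of every $L_0$ isotonic regression.
An undominated regression then has error list $E_0$.
If $a_i$ is orthogonal to $b_k$, then $g_{\{1,\dots,i\}}$ has an error list that is below $E_0$ and different from it, so no undominated regression has error list $E_0$.
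Comparing the error list of the output with $E_0$ therefore decides OV.
~$\Box$
\medskip

On these instances the algorithms of~\cite{Stout} find an $L_0$ regression, and an $L_{0,\infty}$ regression, in $m^{1+o(1)}$ time.
The theorem indicates that among the $L_{0,p}$ this is possible only for $p=\infty$.
For $L_{0,1}$ the bound is matched by Proposition~\ref{prop:upper}.
It also applies to the penalized objective $\|f-g\|_p+\alpha\|f-g\|_0$, $p<\infty$, whose minimizers here are $L_{0,p}$ regressions once $\alpha>5Nn$.
For ordinal labels, where errors are counted in steps, take the label set to be all of the integers in $[-2N,3N]$.

\section{Final Remarks} \label{sec:final}

Faster flow algorithms left the construction of a violator dag as the one quadratic step in $L_0$ isotonic regression on sparse dags.
Under the $\forall\exists$ hypothesis no violator dag can be built in $O(n^{2-\epsilon})$ time, with or without extra vertices, and no method that avoids violator dags is that fast either.
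Faster exact algorithms must rely on something more, such as few labels or low dimension.

Stout~\cite{Stout} left open the computation of strong $L_0$ regressions on general dags.
They can be found in polynomial time: in the proof of Proposition~\ref{prop:upper}, give the $i$th smallest possible error the cost $-(n+1)^{\ell^2-i}$, and use any polynomial minimum cut algorithm.
Theorem~\ref{thm:secondary} shows that under OV the time cannot be $O(m^{2-\epsilon})$.

The lower bounds of Theorem~\ref{thm:main} also hold for deciding whether two sparse dags define the same partial order.
In each of our constructions the $s_i$ are sources and the $t_i$ are sinks, and adding the edges $(s_i,t_i)$ leaves the order unchanged iff every pair is connected.
Reading edges as implications, the bounds hold as well for the equivalence of two 2-CNF formulas.

We have not shown that the exponents $4/3$ and $9/8$ are the best that follow from HS and OV.
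In particular, Proposition~\ref{prop:certificate} is no obstacle to deriving exponent 2 from HS.
Our constructions also say nothing about points in a fixed number of dimensions, where $L_0$ regression takes almost linear time and $L_{0,1}$ regression might too.

\end{document}
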